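# Multipoint Quantization of Weights and Activations: Any Precision from One Precision at Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many low-bit dot products are needed to compute one high-precision dot product. Multipoint quantization gives $p$-bit weights on $b$-bit hardware, but it leaves the activations at low precision. Expanding both operands takes on the order of $(p/b)^2$ dot products, and the faster methods we know of remain superlinear in $p$ when $b$ is fixed. We prove that $O(p/b)$ dot products suffice for all $p\ge b\ge1$, which is optimal up to an absolute constant. The operands are encoded entry by entry, and the outputs are combined by a weighted sum that does not depend on the vector length. In particular, $O(p)$ XNOR-popcount dot products deliver $p$ bits of precision in both operands. The proof carries the Chudnovsky–Chudnovsky multiplication method from finite fields to bounded integers. It uses a recently discovered tower of arithmetic surfaces and the arithmetic Riemann–Roch theorem.

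## 1 Introduction

Neural network accelerators owe much of their efficiency to multiply-accumulate (MAC) units of a fixed, small bit width. Some layers and channels need more precision than these units provide. Mixed precision methods give those parts wider weights and wider activations, and so require hardware that supports several widths (Wang et al. 2019).

*Multipoint quantization* (Liu et al. 2021) removes this requirement for the weights. It writes a weight vector as a combination $\sum_{i\le n}a_i\tilde{\boldsymbol w}_i$ of low-bit vectors, so that a dot product becomes a weighted sum of $n$ low-bit dot products. The weight error decreases exponentially in $n$.

A full replacement for mixed precision hardware must refine the activations too. If we expand both operands and multiply all pairs of points, then $n$ dot products give an error of only $2^{-\Theta(b\sqrt n)}$. This agrees with the usual accounting, in which a $p$-bit product costs $p^2$ binary operations. Can exponential decay survive when both operands are refined?

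We show that it can. For every bit width $b$ and every $n$ beyond an absolute constant, there are real coefficients $a_i$ and $b$-bit encoders $u_i,v_i$ such that
$$
\Big|\,wx-\sum_{i=1}^n a_i\,u_i(w)\,v_i(x)\Big|\le 2^{-cnb}\qquad\text{for all }w,x\in[-1,1].
$$
Here $c>0$ is absolute, and no scheme can have error below $2^{-nb}$. Refining both operands therefore costs only a constant factor more than refining one.

The result determines the asymptotic cost. The constant from our proof is very large, and we claim no speedup at today's precisions.

## 2 Related Works

Sums of binary vectors were used for weights by Guo et al. (2017). Lin et al. (2017) used them for both weights and activations, with one binary convolution for each pair of terms. The Ozaki scheme (Ozaki et al. 2012) has the same quadratic cost. Recursive interpolation and Fourier methods (Toom 1963; Schönhage and Strassen 1971) reduce the count to $p^{1+o(1)}$.

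Ozaki scheme II (Ozaki, Uchino and Imamura 2025) uses the Chinese remainder theorem. For vectors of length $d$ it needs about $(2p+\log_2d)/b$ dot products, as long as coprime moduli close to $2^b$ are available. Pairwise coprime $b$-bit moduli have product $e^{O(2^b)}$, so the method stops at $p=O(2^b)$. Larger moduli must be split again, as Mazumder, Calotoiu and Hoefler (2026) do for very narrow formats. Each level of such a recursion loses a constant factor. We know of no earlier linear bound for any fixed $b$.

Multiplication in finite fields met the same obstacle (Lempel, Seroussi and Winograd 1983). Interpolation on algebraic curves removed it (Chudnovsky and Chudnovsky 1988; Shparlinski, Tsfasman and Vlăduţ 1992). We borrow this idea, including evaluation with multiplicities (Cenk and Özbudak 2010). Over a fixed finite field the operands are automatically small. Over the integers, keeping them small is the main difficulty.

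Our curves come from the arithmetic surfaces with infinite fundamental group of Chenal (2026) and Keller and Pagano (2026), which answer a question of Bost and Charles (2022). We use their existence as a black box.

## 3 Method

### 3.1 Preliminaries: Low-Bit Dot Products

Let $\mathcal Q_1=\{-1,1\}$, and for $b\ge2$ let $\mathcal Q_b=\{z\in\mathbb Z:|z|\le2^{b-1}-1\}$. A *$b$-bit dot product* is the exact integer dot product of two vectors with entries in $\mathcal Q_b$. We assume that weights and activations have been clipped and scaled to $[-1,1]$.

### 3.2 Two-Sided Multipoint Quantization

**Definition 1.** A *two-sided scheme with $n$ points* consists of numbers $a_1,\dots,a_n\in\mathbb R$ and maps $u_i,v_i:[-1,1]\to\mathcal Q_b$. It has *precision $p$* if
$$
\Big|wx-\sum_{i=1}^na_iu_i(w)v_i(x)\Big|\le2^{-p}\qquad\text{for all }w,x\in[-1,1].
$$
Let $n(p,b)$ be the least number of points in a scheme of precision $p$.

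The points need not be digits of the operands. When $b$ is at least logarithmic in $p$, a variant of Chinese remaindering already gives a linear count, with no modular reduction of the outputs.

**Proposition 1.** *Let $\beta\ge2\log_2p+6$ be an integer. For integers $|w|,|x|<2^p$ there is an explicit identity $wx=\sum_ia_iu_i(w)v_i(x)$ with $3\lceil p/\beta\rceil$ terms and integer coefficients. Its operands are integers of absolute value less than $2^{3\beta}$.*

The proof is in Appendix B. Iterating it down to a fixed width gives $p\,2^{O(\log^*p)}$ points. To reach $O(p)$ we avoid recursion and proceed as follows.

1. Take an algebraic curve with $N=\Theta(p/b)$ marked rational points and one further real point $y_0$.
2. Approximate $w$ by a fixed combination of $O(1)$ values $f(y_0)$. Each $f$ is a function on the curve whose first few Laurent coefficients at the marked points are small integers.
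3. Use those coefficients as the low-bit operands, and encode $x$ in the same way.

The value $f(y_0)g(y_0)$ is a linear function of the leading coefficients of $fg$. These involve only products of coefficients at the *same* marked point, so $O(N)$ products suffice.

### 3.3 Two-Sided Quantization on Deep Networks

Applying the encoders entrywise to $\boldsymbol w,\boldsymbol x\in[-1,1]^d$ gives
$$
\Big|\boldsymbol w^\top\boldsymbol x-\sum_{i=1}^na_i\,u_i(\boldsymbol w)^\top v_i(\boldsymbol x)\Big|\le d\,2^{-p}.
$$
After encoding, inference follows the pipeline of Liu et al. (2021): low-bit MACs and then a weighted sum of the accumulators.

Different channels can use different precisions. Round the precision $p_j\ge b$ of channel $j$ up to the form $2^sb$, and encode the activations once for each level $s$ in use. By Theorem 1 below, channel $j$ costs $O(p_j/b)$ dot products. All the activation encodings together take $O(\max_jp_j)$ bits per entry.

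### 3.4 Analysis of Overhead

Table 1 charges $b^2$ binary operations for a $b$-bit product.

| Method | Dot products | Binary operations per product | Bits per weight |
|---|---|---|---|
| Native $p$-bit MAC | – | $p^2$ | $p$ |
| All pairs of points | $\Theta(p^2/b^2)$ | $\Theta(p^2)$ | $\Theta(p)$ |
| Theorem 1 | $\Theta(p/b)$ | $\Theta(pb)$ | $\Theta(p)$ |

*Table 1: Cost of $p$-bit weights and activations.*

Multiplying a $d_1\times d$ matrix by a $d\times d_2$ matrix takes $nd_1dd_2$ low-bit MACs. It also takes $(d_1+d_2)d$ scalar encodings and $nd_1d_2$ coefficient multiplications, which are of lower order as the dimensions grow. The encoders of Theorem 1 are fixed tables with $O(2^p)$ entries. Corollary 1 gives a variant with tables of polynomial size.

## 4 Theoretical Analysis

**Theorem 1 (Linear Cost).** *There is an absolute constant $C$ such that, for all integers $p\ge b\ge1$,*
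$$
\frac pb\;\le\;n(p,b)\;\le\;C\,\frac pb .
$$
*The upper bound is attained by a scheme with $|a_i|\le2^{Cp}$ that satisfies the exact identity*
$$
\sum_ia_iu_i(w)v_i(x)=\hat w\,\hat x\qquad\text{for all }w,x\in[-1,1],
$$
*where $w\mapsto\hat w$ is a scalar quantizer with $|\hat w-w|\le2^{-p-2}$.*

The proof is in Appendix A. The identity says that the low-bit hardware returns exactly the output of a high-precision quantized layer, for every vector length.

Ordinary integer arithmetic can be reproduced bit for bit as well.

**Corollary 1 (Exact Emulation).** *Let $p\ge b\ge1$. The dot product of two vectors of $d$ integers of absolute value less than $2^p$ can be recovered exactly from $O((p+\log d)/b)$ $b$-bit dot products of length $d$. The decoder forms one weighted sum with $O(p+\log d)$-bit integer coefficients and applies a rounding bit shift.*

*If the decoder may also round partial sums, the same count is attained with encoders that use only polynomial-time arithmetic and fixed tables of size $(pd)^{O(1)}$.*

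The proof is in Appendix B.

## 5 Conclusions

A single MAC precision, even a binary one, can emulate every higher precision in both operands with linearly many low-bit dot products. Two questions remain open here. One is to make the constant small at a fixed width such as $b=4$. The other is whether $O(p/b)$ points can give an exact identity on the uniform integer grid, which would remove the $\log d$ term from Corollary 1.

## Appendix A. Proof of Theorem 1

For the lower bound, take $x=1$. Two weights with the same code $(u_1(w),\dots,u_n(w))$ differ by at most $2^{1-p}$. There are at most $2^{bn}$ codes, and their preimages cover $[-1,1]$. Hence $2^{bn}2^{1-p}\ge2$, which gives $n\ge p/b$.

The rest of this appendix proves the upper bound. Constants $c,C>0$ may change from line to line. They depend only on geometric data that we fix once, and never on $N$, $B$, $p$ or $b$.

### A.1 The Curves

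**Fact 1** (Chenal 2026; see also Keller and Pagano 2026). *There is a regular integral scheme $\mathcal X$ of dimension two, proper and flat over $\mathbb Z$, with a section $P:\operatorname{Spec}\mathbb Z\to\mathcal X$, whose étale fundamental group has an infinite pro-$2$ quotient $G$.*

Fix these objects. The surface $\mathcal X$ is projective (Lichtenbaum 1968). Its generic fiber $X$ is a smooth curve over $\mathbb Q$, and it is geometrically connected because it has a rational point. Let $\gamma$ be its genus, and put
$$
k=2\gamma+1,\qquad L=\mathcal O_{\mathcal X}(kP).
$$

A finite $2$-group has normal subgroups of every index dividing its order. So for each power of two $N$, the group $G$ has a quotient of order $N$. This gives a connected Galois étale cover $\pi:\mathcal Y\to\mathcal X$ of degree $N$, whose generic fiber we call $Y$.

By Minkowski's theorem $\operatorname{Spec}\mathbb Z$ has no nontrivial connected finite étale cover. Hence $\pi^{-1}(P)$ consists of $N$ disjoint sections $P_1,\dots,P_N$. In particular $Y$ is geometrically connected.

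Define the lattice
$$
\Lambda=H^0(\mathcal Y,\pi^*L).
$$
Its elements are the rational functions on $\mathcal Y$ with poles of order at most $k$ along the $P_\nu$ and no other poles. The curve $Y$ has genus $N(\gamma-1)+1$, and $k>2\gamma-2$. By Riemann–Roch, $H^1(Y,\pi^*L)=0$, and $\Lambda$ has rank
$$
\rho=(\gamma+2)N\ge2N.
$$

The section $P$ is a Cartier divisor, and its conormal bundle is trivial because $\operatorname{Pic}\mathbb Z=0$. The completion of $\mathcal X$ along $P$ is therefore $\operatorname{Spf}\mathbb Z[[z]]$. Since $\pi$ is étale, the completion of $\mathcal Y$ along each $P_\nu$ is the same. Thus $f\in\Lambda$ has an expansion at $P_\nu$ of the form
$$
f=\sum_{j\ge0}f_{\nu,j}\,z^{j-k},\qquad f_{\nu,j}\in\mathbb Z.
$$
The integers $f_{\nu,j}$ with $0\le j\le2k$ will be the low-bit operands.

**Lemma 1 (Evaluation Point).** *There is a closed point $T\in X$ of degree $D>k$ with the following property. For every $N$, its preimage in $Y$ is a single closed point $T_N$ of degree $DN$, and $T_N$ has a real point $y_0\in Y(\mathbb R)$.*

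*Proof.* The unit group and the Picard group of $\mathcal X[1/2]$ are finitely generated. By Kummer theory, $\mathcal X$ has finitely many étale double covers. So the Frattini subgroup $\Phi$ of $G$ is open. Let $X'\to X$ be the connected cover with group $G/\Phi$.

Choose a map $t:X\to\mathbb P^1$ over $\mathbb Q$ of some degree $D>k$. It is nonconstant on the component of $X(\mathbb R)$ containing $P$, so the image of that component contains an open interval. Hilbert subsets of $\mathbb Q$ are dense in $\mathbb R$ (Lang 1983, Ch. 9). The interval therefore contains a rational number $\tau$ over which the fiber of $X'\to\mathbb P^1$ is the spectrum of a field.

Let $T=t^{-1}(\tau)$, a closed point of degree $D$. The absolute Galois group of $\mathbb Q(T)$ surjects onto $G/\Phi$, and hence onto $G$. So the preimage of $T$ in $Y$ is a single point.

Finally, $T$ has a real point joined to $P$ by a path in $X(\mathbb R)$. The map $Y(\mathbb R)\to X(\mathbb R)$ is a proper local homeomorphism, so this path lifts to one starting at $P_1$. Let $y_0$ be its endpoint. ∎

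Fix a closed holomorphic coordinate disc $\{|\zeta|\le1\}$ in $X(\mathbb C)$, centered at $P$ and containing no point of $T$. It lifts to $N$ disjoint discs in $Y(\mathbb C)$. For a fixed pole order and a fixed truncation order, Laurent expansions in $z$ and in $\zeta$ differ by a fixed invertible linear map. We may therefore estimate coefficients in either coordinate.

### A.2 Multiplication with Linearly Many Products

**Lemma 2 (Interpolation).** *There are real numbers $c_{\nu,l}$ with $\sum_{\nu,l}|c_{\nu,l}|\le C$ such that, for all $f,g\in\Lambda$,*
$$
f(y_0)\,g(y_0)=\sum_{\nu=1}^N\ \sum_{i+j\le2k}c_{\nu,i+j}\,f_{\nu,i}\,g_{\nu,j}.
$$

*Proof.* Let $h$ be a rational function on $Y_{\mathbb R}$ with poles of order at most $2k$ at the $P_\nu$ and no others. Let $\eta$ be the largest absolute value of its coefficients of $z^{-2k},\dots,z^0$ at all the $P_\nu$. We claim that $|h(y_0)|\le C\eta$.

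Let $M(r)$ be the maximum of $|h|$ on the $N$ circles $|\zeta|=r$. The maximum principle, applied outside the corresponding discs, gives
$$
|h(y_0)|\le M(1)\le M(1/4).
$$
On each disc write $h=h_-+h_+$, where $h_-$ collects the nonpositive powers of $\zeta$. Then $|h_-|\le C\eta$ on both circles. Since $h_+$ is holomorphic and vanishes at the center, the Schwarz lemma gives $|h_+|\le(M(1)+C\eta)/4$ on $|\zeta|=1/4$. Hence $M(1)\le M(1)/4+C\eta$, which proves the claim.

By the claim and the Hahn–Banach theorem, $h(y_0)$ is a fixed linear combination of these coefficients, with weights of total size at most $C$. For $h=fg$, the coefficient of $z^{l-2k}$ at $P_\nu$ is $\sum_{i+j=l}f_{\nu,i}g_{\nu,j}$. ∎

### A.3 Many Functions Have Small Coefficients

Fix a Kähler metric on $X(\mathbb C)$ and a Hermitian metric on $L$, both invariant under complex conjugation. Since $k>2\gamma-2$, we can arrange that $L\otimes\omega_X^{-1}$ has positive curvature. Pull both metrics back to $Y(\mathbb C)$, and give $\Lambda\otimes\mathbb R$ the $L^2$ norm. The area of $Y(\mathbb C)$ is then $N$ times that of $X(\mathbb C)$.

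For a Hermitian vector bundle $\bar F$ on $\mathcal X$, let $Z_F(s)$ be the spectral zeta function of the $\bar\partial$-Laplacian on $F$-valued $(0,1)$-forms. Define
$$
\chi(\bar F)=\sum_{q=0}^1(-1)^q\Big(\log\#H^q(\mathcal X,F)_{\rm tors}-\log\operatorname{covol}H^q(\mathcal X,F)\Big)-\tfrac12Z_F'(0),
$$
where covolumes are taken in the $L^2$ metrics.

**Fact 2** (Gillet and Soulé 1992). *There is a class $\mathrm{Td}$ in the arithmetic Chow ring $\widehat{\mathrm{CH}}^*(\mathcal X)_{\mathbb Q}$ such that, for every $\bar F$, the number $\chi(\bar F)$ is the arithmetic degree of the degree-two part of $\widehat{\mathrm{ch}}(\bar F)\cdot\mathrm{Td}$. The arithmetic Chern character $\widehat{\mathrm{ch}}$ is additive on orthogonal sums and multiplicative on tensor products, and its degree-zero part is the rank.*

The next lemma is the reason the operand width does not grow with $N$.

**Lemma 3 (Covolume).** $\operatorname{covol}\Lambda\le C^N$.

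*Proof.* **Step 1: The Euler characteristic.** Let $E=\pi_*\mathcal O_{\mathcal Y}$, with the metric $|s|^2(x)=\sum_{\pi(y)=x}|s(y)|^2$. Since $\pi$ is Galois and étale, $\mathcal Y\times_{\mathcal X}\mathcal Y$ is a disjoint union of $N$ copies of $\mathcal Y$. This gives an isometry $\bar E\otimes\bar E\cong\bar E^{\oplus N}$, so
$$
\widehat{\mathrm{ch}}(\bar E)^2=N\,\widehat{\mathrm{ch}}(\bar E).
$$
The class $\widehat{\mathrm{ch}}(\bar E)$ equals $N$ plus a nilpotent element, so it is invertible. Hence $\widehat{\mathrm{ch}}(\bar E)=N$, and Fact 2 gives $\chi(\bar E\otimes\bar L)=N\chi(\bar L)$.

The bundle $E\otimes L$ on $\mathcal X$ has the same cohomology, $L^2$ metrics and spectrum as $\pi^*L$ on $\mathcal Y$. Its $H^0$ is the torsion-free group $\Lambda$, and its $H^1$ is finite. Writing $Z_N$ for its zeta function, we obtain
$$
\log\operatorname{covol}\Lambda=-N\chi(\bar L)-\log\#H^1-\tfrac12Z_N'(0)\le CN+\tfrac12|Z_N'(0)|.\tag{1}
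$$

**Step 2: The analytic term.** We use the usual comparison of heat traces in a tower with a spectral gap, as in Bergeron and Venkatesh (2013). Let $\theta_N(t)$ be the heat trace on $\pi^*L$-valued $(0,1)$-forms on $Y(\mathbb C)$.

Let $\Gamma$ be the fundamental group of $X(\mathbb C)$, and let $\Gamma_N$ be the normal subgroup corresponding to $Y(\mathbb C)$. On the universal cover, let $\Omega$ be a fundamental domain for $\Gamma$ and let $H_t$ be the heat kernel. Then
$$
\theta_N(t)=N\sum_{\sigma\in\Gamma_N}\int_\Omega H_t(x,\sigma x)\,dx.
$$
For $0<t\le1$ we have the Gaussian bound
$$
|H_t(x,y)|\le Ct^{-1}e^{-\operatorname{dist}(x,y)^2/(Ct)}.
$$
See Donnelly (1979); the bundle case follows from the scalar case by Kato's inequality. Every $\sigma\ne1$ moves every point by at least $c$. The number of $\sigma$ that move a given point by at most $r$ is at most $Ce^{Cr}$. Summing over $\sigma\ne1$ gives
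$$
|\theta_N(t)-N\theta_1(t)|\le CNe^{-c/t}\qquad(0<t\le1).\tag{2}
$$

Since $L\otimes\omega_X^{-1}$ is positive, the Bochner–Kodaira inequality bounds the spectrum below by some $c>0$. The bound depends only on the pointwise curvature, so it holds on every cover. By (2), $\theta_N(1)\le CN$. Therefore
$$
\theta_N(t)\le e^{-c(t-1)}\theta_N(1)\le CNe^{-ct}\qquad(t\ge1).\tag{3}
$$

By (2) and (3), the Mellin transform of $\theta_N-N\theta_1$ is entire, and
$$
Z_N'(0)-NZ_1'(0)=\int_0^\infty\big(\theta_N(t)-N\theta_1(t)\big)\frac{dt}t=O(N).
$$
Substituting this into (1) proves the lemma. ∎

Now consider the following real linear forms on $\Lambda\otimes\mathbb R$:

- the coefficients $f_{\nu,j}$, for $1\le\nu\le N$ and $0\le j\le2k$;
- the real and imaginary parts of $f(y)$, at the $DN$ complex points $y$ of $T_N$.

Let $\Lambda(B)$ be the set of $f\in\Lambda$ on which all these forms have absolute value at most $B$.

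**Lemma 4 (Small Functions).** *There is a fixed integer $B_0\ge2$ such that, for every $B\ge B_0$ and every $N$:*

1. *$|\Lambda(B)|\ge B^N$;*
2. *distinct $f,g\in\Lambda(B)$ satisfy $|f(y_0)-g(y_0)|\ge B^{-2DN}$.*

*Proof.* There are $J=(2k+1+2D)N$ forms. Each has norm at most $C$, by Cauchy's estimate on a lift of one of finitely many fixed discs in $X(\mathbb C)$. Together they define a map $\ell:\Lambda\otimes\mathbb R\to\mathbb R^J$. A nonzero $f$ has at most $kN<DN$ zeros, so $\ell$ is injective.

The squared singular values of $\ell$ sum to at most $C^2J$. By the arithmetic-geometric mean inequality and Lemma 3,
$$
\operatorname{covol}\ell(\Lambda)\le(C^2J/\rho)^{\rho/2}\operatorname{covol}\Lambda\le C_1^N
$$
for a fixed $C_1$.

By Vaaler (1979), every $\rho$-dimensional linear subspace meets $[-B,B]^J$ in volume at least $(2B)^\rho$. By Blichfeldt's principle, a symmetric convex body in dimension $\rho$ contains at least $\operatorname{vol}/(2^\rho\operatorname{covol})$ lattice points. Hence, for $B\ge\max(C_1,1)$,
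$$
|\Lambda(B)|\ge B^\rho C_1^{-N}\ge(B^2/C_1)^N\ge B^N.
$$

For the second claim, let $K=\mathbb Q(T)$. By properness, $T$ extends to a map $\operatorname{Spec}\mathcal O_K\to\mathcal X$. As $T\ne P$, the pullback of $L$ is a fractional ideal of $K$. It lies in $\Delta^{-1}\mathcal O_K$ for a fixed positive integer $\Delta$. Pulling back further to the ring of integers of $\mathbb Q(T_N)$ shows that $\Delta h(T_N)$ is an algebraic integer for every $h\in\Lambda$.

Take $h=f-g\ne0$. The point $T_N$ is a single closed point of degree greater than $kN$, so $h(T_N)\ne0$. All $DN$ complex embeddings of $\Delta h(T_N)$ have modulus at most $3\Delta B$, and their product is a nonzero integer. It follows that
$$
|h(y_0)|\ge(3\Delta B)^{-DN}\ge B^{-2DN}\qquad\text{for }B\ge3\Delta.\qquad∎
$$

### A.4 From Many Values to a Fine Grid

Lemma 4 gives exponentially many separated values $f(y_0)$, but they may leave large gaps. A bounded number of rescaled copies fills the gaps. The proof is a discrete form of Kaufman's (1968) Fourier argument for projections.

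**Lemma 5 (Filling).** *For each $\kappa\in(0,1]$ there are constants $m$ and $C_\kappa$ with the following property. Let $R\ge1$, and let $A\subset[-R,R]$ have at least $R^\kappa$ points, at mutual distances at least $1$. Then there are $\mu_1,\dots,\mu_m\in[-C_\kappa,C_\kappa]$ such that every point of $[-1,1]$ lies within $C_\kappa R^{-\kappa/2}$ of $\mu_1A+\dots+\mu_mA$.*

*Proof.* Constants in this proof depend only on $\kappa$. Put $\alpha=\kappa/2$. Among closed intervals $I$ of half-length $r\ge1$, choose one that maximizes $|A\cap I|/r^\alpha$. Comparison with $[-R,R]$ gives $|A\cap I|\ge R^\alpha$, while separation gives $|A\cap I|\le3r$. Hence
$$
\delta:=1/r\le\min(1,3R^{-\alpha}).
$$

Let $W$ be the difference of two independent uniform elements of $(A\cap I)/r$. Then $|W|\le2$, and its characteristic function $\psi$ is nonnegative. The maximality of $I$ gives $\Pr(|W|\le s)\le s^\alpha$ for all $s\ge\delta$.

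Let $\lambda$ be a standard Gaussian, and put $s=\max(\delta,1/|\xi|)$. Then
$$
\mathbb E_\lambda\,\psi(\lambda\xi)=\mathbb E\,e^{-\xi^2W^2/2}\le\sum_{j\ge0}e^{-j^2/2}\Pr\big(|W|\le(j+1)s\big)\le Cs^\alpha.\tag{4}
$$

Set $q=\lceil3/\alpha\rceil$. Take independent copies $W_1,\dots,W_q$ of $W$. Take also an independent variable $V$ with a fixed smooth density supported in $[-1,1]$, whose characteristic function $\psi_V$ is nonnegative. For given $\lambda_1,\dots,\lambda_q$, the variable
$$
S=\sum_{j=1}^q\lambda_jW_j+\delta V
$$
has characteristic function $\Psi(\xi)=\psi_V(\delta\xi)\prod_j\psi(\lambda_j\xi)\ge0$. Averaging over independent standard Gaussian $\lambda_j$ and using (4), we get
$$
\mathbb E_\lambda\int|\xi|\,\Psi(\xi)\,d\xi\le1+C\int_{|\xi|\ge1}|\xi|\big(|\xi|^{-3}+\delta^3\psi_V(\delta\xi)\big)\,d\xi\le C.
$$
We can therefore fix the $\lambda_j$ so that $\sum_j|\lambda_j|+\int|\xi|\Psi(\xi)\,d\xi\le C$.

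The density of $S$ is then $C$-Lipschitz and supported in $[-C,C]$. It attains its maximum at $0$ because $\Psi\ge0$, so its value there is at least $1/(2C)$. Hence it is positive on an interval $[-c,c]$.

Every point of this interval lies within $\delta$ of a possible value of $\sum_j\lambda_jW_j$. Take $m=2q$ and use the multipliers $\pm\lambda_j/(cr)$. ∎

### A.5 Assembling the Scheme

Let $B\ge B_0$ be an integer. By Lemma 4, the set
$$
A=\{B^{2DN}f(y_0):f\in\Lambda(B)\}
$$
satisfies the hypotheses of Lemma 5 with $R=B^{3DN}$ and $\kappa=1/(3D)$. We obtain a fixed $m$ and real numbers $\mu_1,\dots,\mu_m$ of size at most $CB^{2DN}$ with the following property. Every point of $[-1,1]$ lies within $C_2B^{-N/2}$ of a sum $\sum_{s\le m}\mu_sf_s(y_0)$ with $f_s\in\Lambda(B)$. Here $C_2$ is fixed.

Take $B=\max(B_0,2^{b-1}-1)$, so that $\log_2B=\Theta(b)$. Let $N$ be the least power of two with $C_2B^{-N/2}\le2^{-p-3}$. Since $p\ge b$, we have $N=O(p/b)$ and $B^N=2^{O(p)}$.

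Given $w\in[-1,1]$, round it to the nearest multiple of $2^{-p-2}$. Choose functions $f^{w,1},\dots,f^{w,m}\in\Lambda(B)$ for this rounded value, and set
$$
\hat w=\sum_{s=1}^m\mu_s\,f^{w,s}(y_0).
$$
Then $|\hat w-w|\le2^{-p-2}$, and so $|\hat w\hat x-wx|\le2^{-p}$. By Lemma 2,
$$
\hat w\,\hat x=\sum_{s,s'=1}^m\ \sum_{\nu=1}^N\ \sum_{i+j\le2k}\mu_s\mu_{s'}c_{\nu,i+j}\;f^{w,s}_{\nu,i}\;f^{x,s'}_{\nu,j}.
$$
This sum has at most $m^2(2k+1)^2N=O(p/b)$ terms. Its coefficients do not depend on $w$ or $x$ and have size $2^{O(p)}$. Its operands are integers in $[-B,B]$.

If $2^{b-1}-1\ge B_0$, the operands lie in $\mathcal Q_b$ and we are done. Otherwise $B=B_0$. In that case write each operand as half of a sum of $2B_0$ signs, and expand the products. Signs belong to every $\mathcal Q_b$, and the number of terms grows only by the fixed factor $4B_0^2$. This proves Theorem 1. ∎

## Appendix B. Proofs of Proposition 1 and Corollary 1

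*Proof of Proposition 1.* Put $r=\lceil p/\beta\rceil$. Write $w=\sum_{j=0}^{r-1}w_j2^{\beta j}$ and $x=\sum_{l=0}^{r-1}x_l2^{\beta l}$, with digits of absolute value less than $2^\beta$.

The interval $(2^\beta,2^{\beta+1})$ contains at least $2^\beta/(3\ln2^{\beta+1})\ge2r$ primes. Choose $2r$ of them, $m_1,\dots,m_{2r}$, and let $M$ be their product. Choose integers $c_i$ with $\sum_ic_i/m_i\equiv1/M\pmod1$. Define
$$
U_{ij}=c_i2^{\beta j}\bmod m_i,\qquad V_{il}=2^{\beta l}\bmod m_i,\qquad K_{jl}=\sum_i\frac{U_{ij}V_{il}}{m_i}-\frac{2^{\beta(j+l)}}M .
$$
Each $K_{jl}$ is an integer, by the choice of the $c_i$. The subtracted term lies in $(0,1)$, so $0\le K_{jl}<4r2^\beta$. Multiplying the definition of $K_{jl}$ by $Mw_jx_l$ and summing gives
$$
wx=\sum_{i=1}^{2r}\frac M{m_i}\Big(\sum_jU_{ij}w_j\Big)\Big(\sum_lV_{il}x_l\Big)-M\sum_{j=0}^{r-1}w_j\Big(\sum_lK_{jl}x_l\Big).
$$
There are $3r$ products. Every operand has absolute value at most $4r^22^{2\beta}<2^{3\beta}$. ∎

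*Proof of Corollary 1.* Divide the entries by $2^p$, and apply Theorem 1 with precision $2p+\lceil\log_2d\rceil+3$. This uses $n=O((p+\log d)/b)$ points. After multiplication by $4^p$, the output is within $1/8$ of the integer dot product.

Choose the least $s$ with $2^s\ge8nd4^b$, and round each coefficient $4^pa_i$ to a multiple $A_i/2^s$ of $2^{-s}$. Every accumulator has absolute value at most $d4^b$, so this changes the output by at most $1/8$. Rounding to the nearest integer now gives the exact answer. The integers $A_i$ have $O(p+\log d)$ bits.

For the second statement, let $\beta_0=\lceil2\log_2(pd)\rceil+6$. If $b>3\beta_0$, apply Proposition 1 with $\beta=\lfloor(b-1)/3\rfloor$. Its operands lie in $\mathcal Q_b$, and no tables are needed.

Otherwise apply Proposition 1 with $\beta=\beta_0$. This reduces the task to $3\lceil p/\beta_0\rceil$ dot products of integers of absolute value less than $2^{3\beta_0}$. By the first statement, each is computed exactly from $O(\beta_0/b)$ $b$-bit dot products, using tables of size $2^{O(\beta_0)}=(pd)^{O(1)}$. The total count is $O((p+\beta_0)/b)=O((p+\log d)/b)$. ∎
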